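# Non-Hermitian Localization at Complex Energy: Random Walks and Condensation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the right eigenvectors of the one-dimensional Hatano–Nelson ring of $N$ sites at finite non-zero field. The site energies are real, independent and identically distributed, not constant, and have a finite moment of some positive order. On any compact arc of the complex spectrum away from the real axis, where the states are usually called extended, we prove that a typical state decays as $\exp(-d^{1/2+o(1)})$ with the distance $d$ from its peak. The arc carries of order $N$ states, yet together they have only $O(\log N)$ peak sites, in probability. The number of well separated peaks, divided by $\log N$, converges in probability to $\ell/\pi$. Here $\ell>0$ is the length of the arc in a metric defined by the fluctuations of the characteristic polynomial.

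## 1. Introduction

The Hamiltonian that Hatano and Nelson [1] derived for a flux line dragged across columnar defects is the standard example of de-localization in one dimension. With the larger hopping amplitude as the unit of energy, it reads

$$(H\psi)_j=\psi_{j+1}+b\,\psi_{j-1}+w_j\psi_j,\qquad j\in\mathbb Z_N,\quad b=e^{-2h}.\tag{1}$$

**Throughout we assume** that $0<b<1$, and that the $w_j$ are independent real variables whose common law $P$ is not a point mass and satisfies $\mathbb E|w|^\eta<\infty$ for some $\eta>0$. This includes the sign, box and Cauchy distributions considered by Brézin and Zee [2], henceforth BZ.

The spectrum consists of complex arcs and real wings. Goldsheid and Khoruzhenko [3] found the arcs and proved that the eigenvalues on them are regularly spaced. Goldsheid and Sodin [4] proved that the eigenvalues on the wings are exactly real. Much of the interest in this spectrum comes from the rule, used in BZ and widely since, that real eigenvalues belong to localized states and complex eigenvalues to extended ones.

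The second half of the rule has been questioned. From a weak disorder expansion and numerical work, Silvestrov [5] argued that $\log|\psi_n|$ behaves like a Brownian path, so that $\psi$ has stretched exponential tails. In his leading continuum approximation all the states sit at the same place. The product of the left and right eigenvectors remains spread out [5, 6]. Recently Li, Zhang and Zhang [7] related the complex states to random Dirac fermions, and observed numerically that they gather in a few regions. Longhi [8] found a common random walk profile in a different model, with a random imaginary gauge field. The one way limit $b=0$, where $\psi$ is an explicit product, is studied in [9]. For (1) we know of no proof of Silvestrov's picture, and of no prediction for how the number of occupied regions grows with $N$.

The one way sign model of BZ shows what is at stake. For $b=0$ and $w_j=\pm w$, an eigenvector with eigenvalue $z$ satisfies

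$$\log\Big|\frac{\psi_n}{\psi_0}\Big|=\frac1{2w}\log\Big|\frac{z-w}{z+w}\Big|\;\sum_{j<n}\Big(w_j-\frac1N\sum_iw_i\Big).$$

Every profile is a multiple of a single walk, so the states pile up at its extrema. We will see that with two way hopping, multiple scattering makes the walk itself change with the energy. The pile then splits, but only into logarithmically many parts.

To state the results, let $\Delta_n(z)$ be the characteristic polynomial of an open chain of $n$ sites. On the upper half plane $\mathbb C_+$ put

$$\Phi(z)=\lim_{n\to\infty}\frac1n\,\mathbb E\log\Delta_n(z).$$

This function is one to one. The upper arcs are the set $\operatorname{Re}\Phi=0$, which we parametrize by $z(s)=\Phi^{-1}(is)$. **We fix a compact interval $I$ of positive length on which $z(s)\in\mathbb C_+$ is defined.** Such intervals exist whenever there are arcs. For the Cauchy law of width $\gamma$, this means $\gamma<1-b$.

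As we recall in Section 2, an eigenvalue in $\mathbb C_+$ is determined by its *wave number* $s\in(2\pi/N)\mathbb Z$, the mean phase advance per site of its eigenvector (compare [10]). With probability tending to one, every $s\in I_N=I\cap(2\pi/N)\mathbb Z$ occurs, with an eigenvalue $z_N(s)$ close to $z(s)$. Let $\psi^s$ be the right eigenvector, normalized by $\max_n|\psi^s_n|=1$. A *peak* of $\psi^s$ is a site where this maximum is attained. We write $d(n,n')$ for the distance on the ring.

**Theorem 1 (localization).** *For every $\varepsilon>0$ there is $k_0$ such that, for all large $N$ and each $s\in I_N$, the following holds with probability at least $1-\varepsilon$. If $n_0$ is a peak of $\psi^s$ and $d=d(n,n_0)\ge k_0$, then*
$$\exp(-d^{1/2+\varepsilon})\le|\psi^s_n|\le\exp(-d^{1/2-\varepsilon}).$$

**Theorem 2 (condensation).** *The variables*
$$\frac1{\log N}\sum_{n\in\mathbb Z_N}\ \max_{s\in I_N}|\psi^s_n|$$
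*are bounded in probability. Moreover, with probability tending to one, there is a single set of at most $\log N\,(\log\log N)^3$ sites outside which $\sum_n|\psi^s_n|^2\le(\log N)^{-4}$ for every $s\in I_N$.*

The exact count involves the covariance

$$\Gamma(s,s')=\lim_{n\to\infty}\frac1n\operatorname{Cov}\big(\log|\Delta_n(z(s))|,\ \log|\Delta_n(z(s'))|\big).$$

This is an integrated, open chain version of the correlation function that BZ proposed for future study. For an interval $J\subset I$ define the length

$$\ell(J)=\int_J\Big(\partial_s\partial_{s'}\log\Gamma(s,s')\big|_{s'=s}\Big)^{1/2}ds.\tag{2}$$

Let $\mathcal P(J)$ be the set of all peaks of all $\psi^s$ with $s\in J\cap I_N$. Let $K_N(R)$ be the largest number of sites of $\mathcal P(I)$ at mutual distances at least $R$.

**Theorem 3 (number of centres).** *We have $0<\ell(I)<\infty$. If $R=R_N\to\infty$ and $\log R/\log N\to a\in[0,1]$, then*
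$$\frac{K_N(R)}{\log N}\longrightarrow(1-a)\,\frac{\ell(I)}\pi\qquad\text{in probability}.$$
*If $P$ has no atoms, then also $|\mathcal P(I)|/\log N\to\ell(I)/\pi$ in probability.*

The complex states therefore differ both from extended states and from Anderson localized ones, whose centres fill the sample. Normalize each state in $\ell^2$ and add up the probability densities. An orthonormal family would give at most $1$ at every site. Here, by Theorems 1 and 2, some site typically receives a weight of order at least $N/\log N$. This is a skin effect on a ring with no boundary.

## 2. Multiple Scattering and the Underlying Random Walk

In this section we represent all the profiles $\log|\psi^s_n|$ by one random walk in a space of analytic functions, and compare it with a Gaussian walk. We write $L=\log N$. "With high probability" means with probability tending to one. Constants $C,c>0$ may depend on $b$, $P$ and $I$. The description of the eigenvalues with which we begin is essentially that of [3].

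For a word $u=w_1\dots w_k$ of site energies, let $\Delta_u(z)$ be the characteristic polynomial of the open chain. That chain is similar to a symmetric one with hopping $\sqrt b$, so its eigenvalues $E_i$ are real. On $\mathbb C_+$ we set $\log\Delta_u=\sum_i\log(z-E_i)$. This is unchanged when $u$ is reversed. Its derivative is at most $k/y$ in modulus, where $y=\operatorname{Im}z$. Also $\log\Delta_u=\sum_j\log r_j$, where $r_0=\infty$ and

$$r_j=z-w_j-\frac b{r_{j-1}}.\tag{3}$$

If $r_0=\infty$ or $\operatorname{Im}r_0\ge y$, then $y\le\operatorname{Im}r_j\le y+b/y$ for $j\ge1$. Hence for $j\ge2$,

$$\frac b{|r_{j-1}|^2}=\frac{\operatorname{Im}r_j-y}{\operatorname{Im}r_{j-1}}\le\frac b{b+y^2}\,\frac{\operatorname{Im}r_j}{\operatorname{Im}r_{j-1}}.\tag{4}$$

Two such solutions satisfy $|r_j-\tilde r_j|=b\,|r_{j-1}-\tilde r_{j-1}|/|r_{j-1}\tilde r_{j-1}|$. The ratios in (4) telescope, and so

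$$|\log r_j-\log\tilde r_j|\le Ce^{-cj},\tag{5}$$

uniformly in the site energies and locally uniformly in $z\in\mathbb C_+$. It follows that $\log\Delta_{uv}-\log\Delta_u-\log\Delta_v$ is bounded. Therefore $\Phi$ exists and $\mathbb E\log\Delta_n-n\Phi$ is bounded.

On the ring, (5) gives an $N$-periodic solution $r^\circ_j$ of (3) with $\operatorname{Im}r_j^\circ\ge y$. Put $\Phi_N=N^{-1}\sum_{j\in\mathbb Z_N}\log r^\circ_j$. The derivatives $\Phi'$ and $\Phi_N'$ have the form $\int(z-E)^{-1}d\mathcal N(E)$, where $\mathcal N$ is the density of states of the random or the periodic symmetric chain. They have negative imaginary part on the convex set $\mathbb C_+$, so $\Phi$ and $\Phi_N$ are one to one.

The transfer matrix around the ring has determinant $b^N$. The solution $\psi_{j+1}=r_j^\circ\psi_j$ shows that $\Lambda=e^{N\Phi_N}$ is one of its eigenvalues. By (4), $|\Lambda|^2>b^N$, so the other eigenvalue has modulus less than one. Thus $z\in\mathbb C_+$ is an eigenvalue of $H$ exactly when $\Phi_N(z)=is$ with $s\in(2\pi/N)\mathbb Z$, and the eigenvector is this solution. Writing $X_n(s)=\log|\psi^s_n|$, we have for $0\le k\le N$

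$$X_{n+k}(s)-X_n(s)=\sum_{j=n}^{n+k-1}\log|r^\circ_j(z_N(s))|=\log|\Delta_{w_n\dots w_{n+k-1}}(z_N(s))|+O(1).\tag{6}$$

Choose an open disc $U\supset z(I)$ with closure in $\mathbb C_+$. Let $\mathcal H$ be its Hardy space $H^2(U)$, regarded as a real Hilbert space. For $f\in\mathcal H$ and $s\in I$ write $f[s]=\operatorname{Re}f(z(s))$. Both $f[s]$ and $\partial_sf[s]$ are bounded by $C\|f\|$. Our walk is

$$S(u)=\log\Delta_u-|u|\,\Phi\in\mathcal H,\qquad S_{n,n'}=S(w_n\dots w_{n'-1}),\qquad S_k=S_{0,k}.$$

It satisfies

$$\|S(uv)-S(u)-S(v)\|\le C,\qquad\|\mathbb ES_k\|\le C,\qquad\|S(w)\|\le C\log(2+|w|),\tag{7}$$

the last for a single letter $w$. Below, $\|\cdot\|_p$ is the $L^p$ norm over the disorder.

**Lemma 1.** *(a) For $p\ge2$, $\big\|\max_{j\le n}\|S_j\|\big\|_p\le Cp^2\sqrt n$. Consequently $\mathbb P(\max_{j\le n}\|S_j\|>t\sqrt n)\le Ce^{-c\sqrt t}$.*

*(b) There is a centred Gaussian vector $\xi\in\mathcal H$ and, for each $n$, a coupling with $\|S_n/\sqrt n-\xi\|_2\le Cn^{-c}$.*

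*Proof.* (a) By (7), the conditional mean of $S_n$ given the first $j$ letters is $S_j+O(1)$. The increments of this martingale have $L^p$ norm at most $Cp$. Apply Doob's inequality and Burkholder's inequality [11]: for martingale differences $d_j$ in a Hilbert space and $p\ge2$,

$$\Big\|\sum d_j\Big\|_p\le p\,\Big\|\Big(\sum\|d_j\|^2\Big)^{1/2}\Big\|_p.\tag{8}$$

(b) Let $Q_n$ be the covariance operator of $S_n$. By (7) and (a), $Q_{2n}-2Q_n$ has trace norm $O(\sqrt n)$. So along powers of two, $Q_m/m$ converges in trace norm to some $Q$, at rate $m^{-1/2}$. Let $\xi$ have covariance $Q$. The Powers–Størmer inequality $\|Q^{1/2}-\tilde Q^{1/2}\|_{\rm HS}^2\le\|Q-\tilde Q\|_{\rm tr}$ couples $\xi$ to the Gaussian of covariance $Q_m/m$, with $L^2$ error $O(m^{-1/4})$.

Take a power of two $m\asymp n^{2/3}$, and cut the word into $q=\lfloor n/m\rfloor$ blocks $u_i$ of length $m$ and a remainder. Up to $O(n^{-1/6})$ in $L^2$, the vector $S_n/\sqrt n$ equals $\sum_iZ_i$, where

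$$Z_i=\frac{S(u_i)-\mathbb ES(u_i)}{\sqrt{qm}}.$$

Keep only the first $\lceil\log^2n\rceil$ Taylor coefficients. Since (a) also holds on a larger concentric disc, this costs $O(1/n)$ in $L^2$, both for the sum and for the Gaussian with the same covariance.

Now use Yurinskii's coupling [12, Ch. 10]. If $Z_i\in\mathbb R^\nu$ are independent and centred and $x=\nu\delta^{-3}\sum\mathbb E|Z_i|^3$, their sum can be coupled to within $3\delta$ of a Gaussian with the same covariance, except with probability $Cx(1+|\log x|/\nu)$. With $\delta=q^{-1/8}$ we have $x\le Cq^{-1/8}\log^2n$. Fourth moments are bounded, so the $L^2$ error is $O(n^{-c})$. ∎

In particular $\Gamma(s,s')=\mathbb E\,\xi[s]\xi[s']$. We write $\sigma(s)^2=\Gamma(s,s)$.

Since $N(\Phi_N-\Phi)=S_N+O(1)$, the rotation invariant event

$$\Omega_\lambda=\{\|\Phi_N-\Phi\|\le\lambda/\sqrt N\},\qquad1\le\lambda\le L^4,$$

has probability at least $1-C/\lambda$. On this event, for large $N$, Rouché's theorem shows that $z_N(s)$ exists for all $s\in I_N$ and that $|z_N(s)-z(s)|\le C\lambda/\sqrt N$. Combine this with (6), the bound on $(\log\Delta_u)'$, and $\operatorname{Re}\Phi(z(s))=0$. On $\Omega_\lambda$ we obtain, for every $s_0\in I$,

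$$\big|X_{n+k}(s)-X_n(s)-S_{n,n+k}[s_0]\big|\le C\Big(1+|s-s_0|\,\|S_{n,n+k}\|+\frac{\lambda k}{\sqrt N}\Big).\tag{9}$$

The next lemma is where two way hopping matters. Its proof uses the resummed single impurity amplitude $\upsilon$ of BZ.

**Lemma 2.** *For distinct $z,z'\in U$, the variables $\operatorname{Re}\xi(z)$ and $\operatorname{Re}\xi(z')$ are linearly independent.*

*Proof.* Suppose that $\alpha\operatorname{Re}\xi(z)+\alpha'\operatorname{Re}\xi(z')=0$ with $(\alpha,\alpha')\ne(0,0)$. Then

$$f(u)=\alpha\operatorname{Re}S(u)(z)+\alpha'\operatorname{Re}S(u)(z')$$

has variance $o(|u|)$. Let $u$ consist of $q$ independent blocks $u_i$ of length $k$. By (7), $\mathbb E[f(u)\mid u_i]-\mathbb Ef(u)$ differs from $f(u_i)$ by at most a constant $C_1$, independent of $k$ and $q$. Bessel's inequality gives

$$\operatorname{Var}f(u)\ge q\,\mathbb E(|f(u_1)|-C_1)_+^2.$$

Letting $q\to\infty$ and using continuity, we find $|f|\le C_1$ on all words with letters in the support of $P$.

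Take $x_1\ne x_2$ in that support. In the constant background $x_1$, let $r\in\mathbb C_+$ solve $r+b/r=z-x_1$. The Green's function of the infinite symmetric chain is $g\,(\sqrt b/r)^{|j-j'|}$, with $g=1/(r-b/r)$ and $|r|^2>b$. Put

$$v=x_2-x_1,\qquad\upsilon=\frac v{1-vg},\qquad\omega=(\upsilon g)^2\ne0,\qquad\zeta=\frac b{r^2}.$$

Two impurities $x_2$ at distance $j$, infinitely far from the ends of the chain, multiply the determinant by

$$(1-vg)^2\,(1-\omega\zeta^j).$$

This is non-zero because the Green's matrix has negative definite imaginary part. For $q$ such pairs, the factor tends to its $q$-th power as the pairs are moved apart.

Since $f$ is bounded, each pair must contribute zero to $f$. Subtracting the limit $j\to\infty$, and using primes for the quantities at $z'$, we get

$$\alpha\log|1-\omega\zeta^j|+\alpha'\log|1-\omega'\zeta'^j|=0\qquad(j\ge1).$$

For large $j$ we have $\log|1-\omega\zeta^j|=-\sum_{p\ge1}\operatorname{Re}(\omega^p\zeta^{pj})/p$. Such an expansion in geometric sequences is unique, since it can be read from the poles of the generating function. If $\zeta$ is not real, its leading ratios are $\zeta$ and $\bar\zeta$. If $\zeta$ is real, all its ratios are real, and it is not zero because $\operatorname{Re}\omega$ and $\operatorname{Re}\omega^2$ cannot both vanish.

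Hence $\alpha\alpha'\ne0$, and either $\zeta,\zeta'$ are both real or $\zeta'\in\{\zeta,\bar\zeta\}$. The case $\zeta'=\zeta$ gives $z'=z$. In the other cases, either $r$ and $r'$ are both purely imaginary or $r'=-\bar r$. Both imply $\operatorname{Re}(z+z')=2x_1$. Exchanging the roles of $x_1$ and $x_2$ gives $\operatorname{Re}(z+z')=2x_2$, a contradiction. ∎

Thus $\sigma\ge c$ on $I$, and $s\mapsto\xi[s]/\sigma(s)$ is a smooth one to one curve in the unit sphere of $L^2$. Its length is (2), which proves $0<\ell(I)<\infty$. Lemma 1(b) now also gives, uniformly in $s$ and $x$,

$$\mathbb P\big(x\le S_n[s]\le x+t\big)\le C\big(t/\sqrt n+n^{-c}\big).\tag{10}$$

Let $\xi_j$ be independent copies of $\xi$. The *Gaussian ring* of size $N$ is

$$Y_n=\sum_{0\le j<n}\xi_j-\frac nN\sum_{0\le j<N}\xi_j,\qquad n\in\mathbb Z_N.$$

The law of its increments is rotation invariant. By Gaussian tail bounds, with high probability $\|Y_n-Y_{n'}\|\le L\sqrt{d(n,n')}$ for all $n,n'$. From now on $\kappa=L^{-4}$.

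**Lemma 3.** *There are a constant $C_0$ and a coupling such that, with high probability, for all $n,n'$ and all $s\in I_N$,*

$$\big|X_{n'}(s)-X_n(s)-Y_{n'}[s]+Y_n[s]\big|\le L^{C_0}+\kappa\sqrt{d(n,n')}.\tag{11}$$

*Proof.* Cut the ring into blocks $u_i$ of length $m$ and a remainder. Couple each block, independently, to its own $\xi_j$'s by Lemma 1(b), and let $e_i=S(u_i)-\sum_{j\in u_i}\xi_j$. We take $m\ge L^{12}$ to be a fixed power of $L$, rounded, so large that $\|e_i\|_2\le L^{-6}\sqrt m$. We also have $\|e_i\|_p\le Cp^2\sqrt m$.

For a run of $q$ blocks, of total length $k=qm$, let $e$ be the difference between $S$ of the run and the sum of its $\xi_j$'s. By (7), $e$ has bounded mean, and its martingale increments with respect to the blocks are $e_i+O(1)$. Take $p=L$. Applying (8) to the centred variables $\|e_i\|^2$ gives

$$\Big\|\sum_i\|e_i\|^2\Big\|_{p/2}\le kL^{-12}+CL^5m\sqrt q.$$

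A second application of (8) gives

$$\|e\|_p\le C\big(L^{-5}\sqrt k+L^{7/2}(mk)^{1/4}\big)\le C\big(L^{-5}\sqrt k+L^{12}\sqrt m\big).$$

By Markov's inequality, $\|e\|$ exceeds $\exp(3)$ times this bound with probability at most $N^{-3}$. So a bound of this form holds for all runs with high probability.

By Lemma 1(a) we may also assume $\|S_{n,n+k}\|\le L^3\sqrt k$ for all $n$ and $k\le N$, and the same for sums of the $\xi_j$. This controls incomplete blocks. Put $B=S_{n,n+k}-(k/N)S_N$. Splitting an interval in two if it passes through the origin, we conclude that

$$\|B-(Y_{n+k}-Y_n)\|\le C\big(L^{-5}\sqrt k+L^{12}\sqrt m\big).$$

Finally, (6) and $\operatorname{Re}\Phi_N(z_N(s))=0$ give $X_{n+k}(s)-X_n(s)=\operatorname{Re}B(z_N(s))+O(1)$. This equals $B[s]+O(L^6)$, because $\|B\|\le2L^3\sqrt k$ and $|z_N(s)-z(s)|\le CL^3/\sqrt N$. ∎

## 3. Bounds on the Wave Functions

In this section we prove Theorems 1 and 2. The coupling is too coarse at short distances, so we work with $S$ itself. We need a ballot estimate whose barrier is flexible enough to cover a whole interval of energies. The proof adapts the usual optional stopping argument.

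**Lemma 4.** *Fix $T\ge1$. For $s\in I$, $k\ge2$, $A\ge1$, $0\le\delta\le T/\log k$, $0\le\mu\le T/\sqrt k$, and either sign,*
$$\mathbb P\big(\pm S_j[s]\le A+\delta\|S_j\|+\mu j\ \text{ for all }j\le k\big)\le\frac{C_TA}{\sqrt k}.$$

*Proof.* Let $V_j=A+\delta\|S_j\|+\mu j\mp S_j[s]$, and let $\tau$ be the first $j$ with $V_j<0$. For $n=2^i\le k$ put

$$p_i=\mathbb P(\tau>n),\qquad q_i=\sqrt n\,p_i,\qquad v_i=\mathbb E[V_n;\tau>n].$$

Then $v_i=\mathbb EV_{\tau\wedge n}+\mathbb E[-V_\tau;\tau\le n]$. Conditioning $S_n$ on the letters up to time $\tau\wedge n$ and using (7) gives $|\mathbb ES_{\tau\wedge n}[s]|\le C$.

For the remaining terms, split time into dyadic blocks. The letters after time $2^l$ are independent of the event $\tau>2^l$. Hence Lemma 1(a) gives

$$\mathbb E\|S_{\tau\wedge n}\|\le C+C\sum_{l<i}2^{l/2}p_l,\qquad\mathbb E(\tau\wedge n)\le1+\sum_{l<i}2^lp_l.$$

The overshoot $-V_\tau$ is at most $C\log(2+|w|)$, where $w$ is the last letter read. The maximum of this quantity over $2^l$ letters has mean $O(l+1)$. Altogether,

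$$v_i\le C\Big(A+\sum_{l<i}a_lq_l\Big),\qquad a_l=\delta+\mu2^{l/2}+(l+1)2^{-l/2}.$$

Our assumptions give $\sum_{2^l\le k}a_l\le C_T$.

Next, $V_{2n}\le V_n+C+\delta\|S_{n,2n}\|+\mu n\mp S_{n,2n}[s]$. By Lemma 1(b) and $\sigma\ge c$, there are $\varepsilon\in(0,1)$ and $i_0$ with the following property. If $i\ge i_0$, $\delta\le\varepsilon$, $\mu\sqrt n\le\varepsilon$ and $V_n\le\varepsilon\sqrt n$, then the conditional probability of $V_{2n}\ge0$ is at most $0.6$.

We may assume that $k$ is large, so that $\delta\le\varepsilon$. For $2^{i_0}\le n\le\varepsilon^2k/T^2$ we obtain

$$p_{i+1}\le0.6\,p_i+\frac{v_i}{\varepsilon\sqrt n},\qquad\text{hence}\qquad q_{i+1}\le0.85\,q_i+Cv_i.$$

Iteration gives $q_{i+1}\le C(A+\sum_{l<i}a_lq_l)$. Gronwall's inequality then gives $q_i\le C_TA$ in this range. The last such $i$ has $2^i\asymp k$, which proves the lemma. ∎

Fix $\lambda$ and $T$, and let constants depend on them. A *window* is a closed interval $J\subset I$ of length at most $T/L$. Using (9) with a fixed $s_0\in J$, we obtain the form of Lemma 4 that we will use.

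> **Ballot bound.** Suppose that $\Omega_\lambda$ holds, and that for some $s\in J\cap I_N$ we have $X_{n+j}(s)\le X_n(s)+A$ for all $0\le j\le k$. Then the letters $w_n,\dots,w_{n+k-1}$ belong to a set, depending only on $J$, $A$, $k$ and $N$, of probability at most $C(1+A)/\sqrt k$.

By reversal symmetry the same holds to the left of $n$, for the letters $w_{n-1},\dots,w_{n-k}$. Bounds that involve disjoint sets of letters multiply.

**Proof of Theorem 2.** If $|\psi^s_n|\ge e^{-A}$ for some $s$ in a window, the ballot bound applies to $\lfloor N/2\rfloor$ letters on each side of $n$. On $\Omega_\lambda$ this therefore has probability at most $C(1+A)^2/N$. Summing over $n$ and over $O(L)$ windows gives

$$\mathbb E\Big[\#\{n:\max_s|\psi^s_n|\ge e^{-A}\};\,\Omega_\lambda\Big]\le C(1+A)^2L.$$

Multiply by $e^{1-A}$ and sum over integers $A\ge1$. This gives $\mathbb E[\sum_n\max_s|\psi_n^s|;\Omega_\lambda]\le CL$. Since $\lambda$ is arbitrary, the first claim follows.

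For the second claim, take the set of sites where $\max_s|\psi^s_n|\ge L^{-6}$. Its size is $O(L\log^2L)$ in probability. Outside it, every state has weight at most $L^{-6}\sum_n\max_s|\psi^s_n|$, which is below $L^{-4}$ with high probability. ∎

**Proof of Theorem 1.** We may take $\varepsilon<1/2$. Fix $s$, use (9) with $s_0=s$, and work on $\Omega_\lambda$. Let $\rho>0$ be small and let $k\le\rho N$ be a large power of two. Suppose that $0$ is a peak and that one of the two bounds fails at a site of $[k,2k]$. Let $u_0,\dots,u_4$ be the words on the consecutive intervals with endpoints

$$-\lfloor N/4\rfloor,\quad0,\quad k/2,\quad k,\quad2k,\quad2k+\lfloor N/4\rfloor.$$

If the upper bound fails, then $-A\le\max_{k\le j\le2k}X_j\le0$ with $A=(2k)^{1/2-\varepsilon}$. This has three consequences.

- The ballot bounds for $u_0$ and $u_1$ give the factors $C/\sqrt N$ and $C/\sqrt k$.
- Given $u_1$ and $u_3$, the number $S(u_2)[s]$ is confined to an interval of length $C(A+k/\sqrt N)$. By (10) this gives the factor $C(k^{-\varepsilon}+k^{-c}+\sqrt{k/N})$.
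- We have $-X_{2k}\le C(\sqrt k+M)$, where $M=\max_{j\le k}\|S_{k,k+j}\|$ depends only on $u_3$. Given $u_3$, the ballot bound for $u_4$ gives $C(\sqrt k+M)/\sqrt N$. The mean of this is at most $C\sqrt{k/N}$.

The product of the factors is $CN^{-1}(k^{-\varepsilon}+k^{-c}+\sqrt{k/N})$.

If the lower bound fails, then $M'=\max_{j\le2k}\|S_j\|\ge ck^{1/2+\varepsilon}$, and $-X_{2k}\le CM'$. The ballot bounds for $u_0$ and $u_4$, with Lemma 1(a), give a probability at most

$$\frac CN\,\mathbb E\big[M';\,M'\ge ck^{1/2+\varepsilon}\big]\le\frac C{Nk}.$$

The left side of the peak is treated in the same way. Sum over the $N$ positions of the peak and over $k$. A failure at some distance between $k_0$ and $\rho N$ has probability at most

$$\mathbb P(\Omega_\lambda^c)+C\big(k_0^{-\varepsilon}+k_0^{-c}+\sqrt\rho\big).$$

We make this less than $\varepsilon/2$ by choosing first $\lambda$, then $\rho$ and $k_0$.

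For larger distances we use Lemma 3. Up to an additive constant and a uniform error $o(1)$, the profile $X_n(s)/(\sigma(s)\sqrt N)$ is a standard Brownian bridge sampled at $n/N$. The bridge has a unique maximum on the circle. So for some $c>0$, with probability at least $1-\varepsilon/2$, we have $c\sqrt N\le-X_n\le\sqrt N/c$ at all sites at distance at least $\rho N$ from a peak. For large $N$ this implies both bounds. ∎

We will also need to know that the peaks in one window are seldom close together.

**Lemma 5.** *Fix $C_2$. The number of pairs in $\mathcal P(J)$ at a distance between $R$ and $L^{C_2}$ has mean $o(1)$ on $\Omega_\lambda$, uniformly over windows $J$, provided $R\to\infty$. If $P$ has no atoms, this also holds for $R=1$.*

*Proof.* Suppose that $0,k\in\mathcal P(J)$, with $6\le k\le L^{C_2}$. The ballot bounds for $\lfloor N/3\rfloor$ letters to the left of $0$ and to the right of $k$ give a factor $C/N$. Those for the first and last thirds of $[0,k)$ give a factor $C/k$.

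The difference $X_k(s)-X_0(s)$ is non-positive for one $s\in J$ and non-negative for another. So (9) gives $|S_k[s_0]|\le C(1+\|S_k\|/L)$.

Put $t=(\log L)^3$. The event $\|S_k\|>t\sqrt k$ has probability at most $Ce^{-c\sqrt t}$ and is independent of the outer letters. Off this event, given the first and last thirds, the value of $S[s_0]$ on the middle third is confined to an interval of length $C(1+t\sqrt k/L)$. By (10),

$$N\,\mathbb P\big(0,k\in\mathcal P(J);\,\Omega_\lambda\big)\le\frac Ck\Big(k^{-c}+\frac tL\Big)+Ce^{-c\sqrt t}.$$

The sum over $R\le k\le L^{C_2}$ is at most $CR^{-c}+o(1)$.

If $P$ has no atoms, it remains to show that the left side is $o(1)$ for each fixed $k\ge1$. The functions $\log r_j-\log(1+|w_j|)$ are locally uniformly bounded in $z$, and hence so are their derivatives. By (5) and (6), the event therefore forces

$$\sum_{0\le j<k}\log|r_j(z(s_0))|=o(1),$$

where (3) is started from $\infty$ at the site $-\lfloor N/3\rfloor$. Given the other letters, this fixes $|r_{k-1}|$ to within a factor $1+o(1)$ of a bounded number. So $w_{k-1}$ is confined to two intervals of length $o(1)$. This has probability $o(1)$ uniformly, and the outer ballot bounds still give the factor $C/N$. ∎

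## 4. Gaussian Model and Switching of the Maximum

In this section we count the sites that maximize $Y_n[s]$ for some $s$. For real $\theta$, let

$$\mathcal Q_\theta(J)=\big\{n:\ \text{for some }s\in J,\ \ Y_{n'}[s]-Y_n[s]\le\theta\sqrt{d(n,n')}\ \text{ for all }n'\big\}.$$

These sets increase with $\theta$, and $\mathcal Q_0(J)$ is the set of maximizers.

A *switch* of size $k$, where $1\le k\le N/2$, is a triple $(s,n,k)$ such that $n$ and $n+k$ both maximize $Y[s]$. The set of $s$ for which a given site is a maximizer is closed, and $J$ is connected. Hence the switches in $J$, regarded as edges, form a connected graph on $\mathcal Q_0(J)$.

We count switches by a cyclic rotation argument. It is the one Baxter [13] used for the mean number of edges of the convex hull of a planar walk. Rotate so that $n=0$, and cut the ring at $0$ and $k$:

$$D=Y_k-Y_0,\qquad Y'_j=Y_j-Y_0-\frac jkD,\qquad Y''_j=Y_{k+j}-Y_k+\frac j{N-k}D.\tag{12}$$

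Then $Y'$ and $Y''$ are Gaussian rings of sizes $k$ and $N-k$, the vector $D$ is distributed as $\sqrt{k(N-k)/N}\,\xi$, and the three are independent.

The triple $(s,0,k)$ is a switch exactly when $D[s]=0$ and $0$ maximizes both $Y'[s]$ and $Y''[s]$. For a given $s$, the last two events have probabilities $1/k$ and $1/(N-k)$. Conditioned on them, $Y'$ and $Y''$ are independent Gaussian rings, each rotated to put its maximizer for $s$ at the origin. Call this law $\mathbb P_s$. For any property $\mathcal E$ of $(s,D,Y',Y'')$ we obtain

$$\mathbb E\,\#\{\text{switches of size }k\text{ in }J\text{ with }\mathcal E\}=\frac N{k(N-k)}\ \mathbb E\sum_{s\in J:\,D[s]=0}\mathbb P_s(\mathcal E\mid D).\tag{13}$$

A rotation invariant property of $Y'$ or $Y''$ has its ordinary probability under $\mathbb P_s$.

By the Kac–Rice formula, $\xi[\cdot]$ has on average $\ell(J)/\pi$ zeros in $J$. By Bulinskaya's lemma they are almost surely simple [14]. So for $1\le k_1\le k_2\le N/2$,

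$$\mathbb E\,\#\{\text{switches in }J\text{ with }k_1\le k\le k_2\}=\frac{\ell(J)}\pi\Big(\log\frac{k_2}{k_1}+O(1)\Big).\tag{14}$$

In particular,

$$\mathbb E|\mathcal Q_0(J)|\le1+\frac{\ell(J)}\pi\,(L+O(1)).\tag{15}$$

We next show that the set of maximizers is stable under errors of relative size $\kappa$.

**Lemma 6.** *For every window $J$, $\ \mathbb P\big(\mathcal Q_{3\kappa}(J)\ne\mathcal Q_{-3\kappa}(J)\big)\le CL^{-3}$.*

*Proof.* Fix $s_0\in J$ and put $f=2\,\mathbb E(\xi[s_0]\,\xi)/\sigma(s_0)^2$. This vector has Cameron–Martin norm $2/\sigma(s_0)$, and $f[s]\ge1$ on $J$ for large $N$. The shift

$$Y_n\mapsto Y_n-6\kappa\sqrt{d(0,n)}\,f$$

maps the event $0\in\mathcal Q_{3\kappa}(J)$ into the event $0\in\mathcal Q_{-3\kappa}(J)$. It is produced by shifting each $\xi_j$ by the corresponding increment, since these increments sum to zero. Its squared Cameron–Martin norm is at most $C\kappa^2\sum_{j\le N}1/j\le C\kappa^2L$.

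The Cameron–Martin density is therefore at least $e^{-C\kappa L}$, except when a standard normal variable exceeds $3\sqrt L$. Hence

$$\mathbb P(0\in\mathcal Q_{3\kappa})\le e^{C\kappa L}\,\mathbb P(0\in\mathcal Q_{-3\kappa})+N^{-4}.$$

Sum over sites. Since $\mathbb E|\mathcal Q_{-3\kappa}(J)|\le C$ by (15), we get $\mathbb E|\mathcal Q_{3\kappa}\setminus\mathcal Q_{-3\kappa}|\le C\kappa L$. ∎

The following lemma says that the maximizer does not return to a place it has left. It is analogous to the absence of corners in the convex hull of planar Brownian motion [15].

**Lemma 7.** *Fix $s\in I$ and $\varepsilon_1>0$, and let $n_0$ maximize $Y[s]$. The probability that*

$$Y_j[s']\le\max_nY_n[s']-\rho\sqrt N\quad\text{whenever } d(j,n_0)\le\rho N,\ s'\in I,\ |s'-s|\ge\varepsilon_1\tag{16}$$

*tends to one when first $N\to\infty$ and then $\rho\to0$.*

*Proof.* Realize $Y_n$ as $\sqrt N\beta_{n/N}$, where $\beta$ is an $\mathcal H$-valued Brownian bridge. Then $n_0/N$ tends to the unique maximizer $t_*$ of $\beta[s]$. By continuity and compactness, it suffices to prove that almost surely $t_*$ maximizes no $\beta[s']$ with $s'\ne s$.

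Decompose

$$\beta_t[s']=\frac{\Gamma(s,s')}{\sigma(s)^2}\,\beta_t[s]+\beta^\perp_t[s'].$$

Here $\beta^\perp$ is independent of $\beta[s]$. It is the bridge built on $\xi^\perp=\xi-\mathbb E(\xi\mid\xi[s])$. By Lemma 2, $\xi^\perp[s']$ has positive variance for every $s'\ne s$.

By Vervaat's theorem [16], $t\mapsto\beta_{t_*}[s]-\beta_{t_*+t}[s]$ is $\sigma(s)$ times a normalized Brownian excursion, whose second moment is $3t(1-t)$. By Fatou's lemma, it is $O(\sqrt{t_j})$ along some sequence $t_j\downarrow0$ determined by $\beta[s]$.

Condition on $\beta[s]$ and write $\beta^\perp_{t_*+t}-\beta^\perp_{t_*}=W_t-tW_1$, with $W$ a Brownian motion. Each $W_{t_j}/\sqrt{t_j}$ is distributed as $\xi^\perp$. This sequence therefore visits any open set meeting the support of $\xi^\perp$ infinitely often with positive probability. By the zero-one law it does so almost surely. Using a countable base, we see that it accumulates at every point of the support.

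That support is a linear space on which none of the functionals $[s']$, $s'\ne s$, vanishes identically. Thus $\limsup_jW_{t_j}[s']/\sqrt{t_j}=\infty$ for all $s'\ne s$ simultaneously. For each such $s'$, some $j$ then has $\beta_{t_*+t_j}[s']>\beta_{t_*}[s']$. ∎

**Proposition 8.** *Let $0<a<a'<1$. With high probability, $\mathcal Q_0(I)$ contains at least $(1-a')\ell(I)L/\pi$ sites at mutual distances greater than $N^a$.*

*Proof.* We choose small numbers $\varepsilon$, then $\varepsilon_1\le\varepsilon^2$, then $\rho$. In this proof $C$ is independent of all three. Divide $I$ into windows of length between $\varepsilon/(2L)$ and $\varepsilon/L$.

In the notation (12), call a switch $(s,0,k)$ *good* if $N^{a+\varepsilon}\le k\le N^{1-\varepsilon}$ and the following conditions hold, with $s'$ always in $I$.

1. $\|D\|\le L\sqrt k$, and $|\partial_{s'}D[s']|\ge\varepsilon_1\sqrt k$ for $|s'-s|\le\varepsilon_1$.
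2. Neither $Y'$ nor $Y''$ has a switch with $|s'-s|\le\varepsilon/L$, and their increments over any distance $d$ have norm at most $L\sqrt d$.
3. The ring $Y''$ satisfies (16) with $n_0=0$.

Let $Z$ be the number of good switches.

*The mean.* We use (13). Zeros of $\xi[\cdot]$ are simple, so by dominated convergence the mean number of zeros of $D$ violating condition 1 is at most $\varepsilon$, for small $\varepsilon_1$ and large $N$. Condition 2 fails with $\mathbb P_s$-probability at most $C\varepsilon$, by (14). For small $\rho$, Lemma 7 and dominated convergence make the failure probability of condition 3, integrated against $\ell(ds)$, at most $\varepsilon$. These bounds are uniform in $k$. So for large $N$,

$$\mathbb EZ\ge(1-a-C\varepsilon)\,\ell(I)L/\pi.\tag{17}$$

*Separation.* Consider a good switch. Of its two sites, let $n_-$ be the one that is higher just before $s$, and $n_+$ the other. We claim that for $s'<s$, no maximizer of $Y[s']$ lies within $N^a$ of $n_+$. There are three ranges.

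- Let $|s'-s|\le\varepsilon/L$. By condition 2, $Y'[s']$ and $Y''[s']$ are negative away from their origins. By (12), all maximizers of $Y[s']$ lie in $\{0,k\}$. Condition 1 then shows that there is no other switch in this range, and that $n_-$ is the only maximizer for $s'<s$.
- Let $\varepsilon/L\le s-s'\le\varepsilon_1$. Then $n_-$ is higher than $n_+$ by at least $\varepsilon\varepsilon_1\sqrt k/L$. A site within $N^a$ of $n_+$ exceeds $n_+$ by at most $CLN^{a/2}$, which is smaller.
- Let $|s'-s|\ge\varepsilon_1$. The contributions of $Y'$ and $D$ in (12) are $O(L\sqrt k)=o(\sqrt N)$. By condition 3, every maximizer of $Y[s']$ is farther than $\rho N$ from the arc $[0,k]$.

This proves the claim. The sites $n_+$ of the good switches are therefore $Z$ points of $\mathcal Q_0(I)$ at mutual distances greater than $N^a$. Also, almost surely $Z=\sum_J\chi_J$, where $\chi_J$ is the indicator that the window $J$ contains a good switch.

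*The second moment.* Put $\nu_J=(1-a)\ell(J)L/\pi$. Let $J$ and $J'$ be at distance at least $\varepsilon_1$. Suppose that $(s,0,k)$ is a good switch in $J$ and that $\chi_{J'}=1$. By the third range above, each site of the good switch in $J'$ has the form $k+j$, with $\rho N<j<N-k-\rho N$.

Let $s'$ be the parameter of that switch, and let $d''$ be the distance on the ring $Y''$. For $0\le j'\le N-k$ we have $|j'-j|\le d''(j,j')/\rho$. So (12) gives, for large $N$,

$$Y''_{j'}[s']-Y''_j[s']\le\frac{|j'-j|}{N-k}\,CL\sqrt k\le\kappa\sqrt{d''(j,j')}.$$

Hence the set $\mathcal Q_\kappa(J')$ of the ring $Y''$ contains two sites at distance at least $N^{a+\varepsilon}$.

This is a rotation invariant event. It requires that $Y''$ have $\mathcal Q_\kappa(J')\ne\mathcal Q_0(J')$, or at least $L$ switches in $J'$, or a switch of size at least $N^a$ in $J'$. By Lemma 6 and (14), its probability is at most $\nu_{J'}+o(1)$. Formula (13) now gives

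$$\mathbb E\chi_J\chi_{J'}\le\nu_J\,(\nu_{J'}+o(1)).$$

Each $J$ has at most $C\varepsilon_1L/\varepsilon$ windows within distance $\varepsilon_1$. Such pairs contribute at most $C\varepsilon L^2$ to $\mathbb EZ^2$. Together with (17), this gives $\operatorname{Var}Z\le C\varepsilon L^2$ for large $N$. By Chebyshev's inequality, $Z\ge\mathbb EZ-\varepsilon^{1/3}L$ except with probability $C\varepsilon^{1/3}$. Since $\varepsilon$ is arbitrary, the proposition follows. ∎

## 5. Counting the Centres

We now return to the Hamiltonian and prove Theorem 3. The bounds $0<\ell(I)<\infty$ were obtained after Lemma 2.

Divide $I$ into windows of length between $T/(2L)$ and $T/L$. Consider the event on which (11) holds, $\|Y_n-Y_{n'}\|\le L\sqrt{d(n,n')}$ for all $n,n'$, and $\mathcal Q_{3\kappa}(J)=\mathcal Q_{-3\kappa}(J)$ for all these windows. By Lemmas 3 and 6 it has high probability. Put $R_0=(L^{C_0}/\kappa)^2$, a fixed power of $L$. We claim that on this event, for each window,

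$$\text{each of }\mathcal P(J)\text{ and }\mathcal Q_0(J)\text{ lies within distance }R_0\text{ of the other.}\tag{18}$$

First let $n$ be a peak of $\psi^s$, with $s\in J$. As in Ekeland's variational principle, let $\hat n$ maximize $Y_{n'}[s]-2\kappa\sqrt{d(n,n')}$ over $n'$. Since $\sqrt d$ is a metric, $\hat n$ belongs to $\mathcal Q_{2\kappa}(J)=\mathcal Q_0(J)$. Moreover, by (11),

$$2\kappa\sqrt{d(n,\hat n)}\le Y_{\hat n}[s]-Y_n[s]\le L^{C_0}+\kappa\sqrt{d(n,\hat n)}.$$

Thus $d(n,\hat n)\le R_0$.

Conversely, let $\hat n\in\mathcal Q_0(J)=\mathcal Q_{-3\kappa}(J)$. Replace its parameter by the nearest $s\in J\cap I_N$. This changes an increment of $Y$ over distance $d$ by at most $CL\sqrt d/N\le\kappa\sqrt d$. Then (11) gives

$$X_n(s)-X_{\hat n}(s)\le L^{C_0}-\kappa\sqrt{d(n,\hat n)}\qquad\text{for all }n.$$

So every peak of $\psi^s$ is within $R_0$ of $\hat n$. This proves (18).

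*Lower bound.* Put $x_*=(1-a)\ell(I)/\pi$. If $a<1$, apply Proposition 8 with exponents slightly larger than $a$, and then (18). For every $\varepsilon>0$ this gives

$$\mathbb P\big(K_N(R)/L<x_*-\varepsilon\big)\to0.\tag{19}$$

This also covers $R=1$, and it is trivial for $a=1$.

*Upper bound for $a>0$.* By (14), with high probability there are at most $L^2$ switches in $I$. Delete from the connected graph on $\mathcal Q_0(I)$ the switches of size greater than $R/(3L^2)$. Each remaining component has diameter at most $R/3$. By (18), peaks at distance at least $R$ are then close to different components. So $K_N(R)$ is at most one plus the number of deleted switches. By (14), that number has mean $(x_*+o(1))L$.

*Upper bound for $a=0$.* We include here the case $R=1$ when $P$ has no atoms. Take a subset of $\mathcal P(J)$ with mutual distances at least $R$, and assign to each of its sites a point of $\mathcal Q_0(J)$ within $R_0$. If $q$ sites are assigned to the same point, they form at least $q-1$ pairs at distance at most $2R_0$. Therefore

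$$K_N(R)\le\sum_J\Big(|\mathcal Q_0(J)|+\#\{\text{pairs in }\mathcal P(J)\text{ at distance in }[R,2R_0]\}\Big).$$

By (15) and Lemma 5, the mean of the right side on $\Omega_\lambda$ is at most $(x_*+2|I|/T+o(1))L$. Both $T$ and $\lambda$ may be taken as large as we please.

In either case we have shown the following. For every $\varepsilon>0$ and all large $N$, there is an event $\Omega$ with

$$\mathbb P(\Omega)\ge1-\varepsilon,\qquad\mathbb E[K_N(R)/L;\,\Omega]\le x_*+\varepsilon.$$

By (19), $\mathbb E(x_*-K_N(R)/L)_+\to0$. It follows that

$$\mathbb E\big[(K_N(R)/L-x_*)_+;\,\Omega\big]\le(1+x_*)\,\varepsilon+o(1).$$

Since $\varepsilon$ is arbitrary, $K_N(R)/L\to x_*$ in probability. This proves Theorem 3. ∎

## 6. Conclusion

For the ring (1), under the assumptions of Section 1, the right eigenvectors on a compact arc of the complex spectrum are not extended. A typical one occupies a bounded number of sites and has the stretched exponential tails predicted in [5]. The states of the arc share their centres, but not a single centre: scattering between pairs of impurities makes the underlying walk change with the energy. In the Gaussian ring that governs the peaks, each factor $e$ in length scale contributes on average $\ell(I)/\pi$ jumps of the maximum. This is the origin of the total $(\ell(I)/\pi)\log N$.

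Reflecting the ring turns $H^T$ into a matrix with the law of $H$, so the same theorems hold for left eigenvectors. They do not conflict with the spreading of the product of left and right eigenvectors [5, 6], which is the sense in which these states are de-localized.

Our estimates are not uniform as the arc approaches the real axis. They do not address the forks where the wings begin, or the conjecture of BZ on the localization length there. Strips and higher dimensions are also left open.
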